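# Robust Projections without Compactness of the Set of Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a convex function of superlinear growth, and let $\mathcal P$ and $\mathcal Q$ be convex sets of probability measures which are closed in variation. Föllmer and Gundel proved that the robust $f$-divergence $\inf_{Q\in\mathcal Q}f(P|Q)$ has a minimizer in $\mathcal P$ if $\mathcal Q$ is weakly compact. We show that it is enough for the overlaps $P\wedge Q$ to be relatively weakly compact on each level set of the divergence, provided that $f(0)=\infty$ or that $f$ is finite and satisfies a doubling condition. Neither set has to be compact. For finite doubling $f$, the overlap condition is necessary and sufficient for existence on all pairs of closed convex subsets. For every other finite superlinear $f$, existence can fail even if $\mathcal P$ is a line segment. If $\mathcal P$ is a class of martingale measures and the set of all overlaps is relatively weakly compact, we also obtain a duality formula for robust utility maximization and, when $f(x)/x\to0$, a projection in the class of extended martingale measures.

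**Key words:** martingale measures, $f$-divergence, robust projection, model uncertainty, weak compactness, James' theorem, convex duality.

**Mathematics Subject Classification (2020):** Primary: 94A17, 60G44, 91G10; Secondary: 46B50, 49N15, 91B16.

## 1 Introduction

Convex duality turns portfolio choice in an incomplete market into a question about measures: which martingale measure is closest to the investor's model? An investor who is uncertain about the model has a whole set of priors, and the distance must then be measured to that set. The aim of this paper is to determine how much compactness is needed for a closest measure to exist.

For a convex function $f$ and $P\ll Q$, let $f(P|Q)=E_Q[f(dP/dQ)]$ be the $f$-divergence. Given convex sets $\mathcal P$ and $\mathcal Q$ of probability measures, put
$$f(P|\mathcal Q):=\inf_{Q\in\mathcal Q}f(P|Q),\qquad f(\mathcal P|\mathcal Q):=\inf_{P\in\mathcal P}f(P|\mathcal Q).$$
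A measure $P_0\in\mathcal P$ attaining the second infimum is a *robust $f$-projection* of $\mathcal Q$ on $\mathcal P$. For a single prior the existence theory is classical; see Csiszár [4], Liese and Vajda [19], and, for martingale measures, Frittelli [11]. The robust problem is dual to the maximization of the utility functional $\inf_{Q\in\mathcal Q}E_Q[u(H)]$ of Gilboa and Schmeidler [12]; see Gundel [13] and Schied and Wu [22].

Our starting point is Theorem 2.6 of Föllmer and Gundel [10]. It gives a minimizing pair $(P_0,Q_0)$ if
$$\lim_{x\to\infty}\frac{f(x)}x=\infty,\tag{1}$$
both sets are dominated, $\mathcal P$ is closed in variation, and $\mathcal Q$ is weakly compact. Owari [20] allows random integrands and penalized priors, but requires the penalty to have weakly compact level sets. Backhoff Veraguas and Fontbona [1] dispense with this compactness for certain utilities on the half-line. They obtain duality and optimal strategies, and a worst-case measure under a reflexivity condition which is essentially confined to complete markets. Bartl [2] proves duality for exponential utility in discrete time with non-dominated priors of product form.

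For relative entropy the problem has also been studied in the theory of testing by betting. Reverse projections of a single measure exist as sub-probability measures; see Li [18], Lardy, Grünwald and Harremoës [16], and Larsson, Ramdas and Ruf [17]. Recently Ram, Larsson, Ruf and Ramdas [21] showed that a minimizing pair always exists in the weak\* closures of the two sets among finitely additive measures, where it may be purely finitely additive. They obtain countably additive minimizers if $\mathcal P$ is setwise compact and $\mathcal Q$ is enlarged to its bipolar, or if both sets are narrowly compact on a Polish space. Here we keep the given sets and assume compactness of neither.

In Section 2 we replace compactness of $\mathcal Q$ by a condition on the overlaps $P\wedge Q$. Both sets may lose mass at infinity, as long as they do not lose it on the same events. Theorem 2.4, our main result, shows that this yields a robust projection under (1), provided that $f(0)=\infty$, or $f$ is finite and doubling, or $\mathcal Q$ is weakly compact. The last case contains the theorem of [10]. In the doubling case a minimizing *pair* need not exist, so the joint compactness argument of [10] is not available. We prove instead that $f(\cdot|\mathcal Q)$ is lower semicontinuous for every closed convex set $\mathcal Q$, by compensating for the lost mass with a countable mixture of priors.

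In Section 3 we show that the hypotheses are sharp. For finite, doubling, superlinear $f$, the overlap condition is equivalent to existence for all pairs of closed convex subsets of $\mathcal P$ and $\mathcal Q$. If $f$ is also strictly convex, then a dominated set $\mathcal Q$ which admits a projection in every one-period market is weakly compact, or else consists of all absolutely continuous measures on some event. A substantial extension of [10] must therefore involve both sets. For finite superlinear $f$, we also show that the doubling condition cannot be weakened.

In Sections 4 and 5, $\mathcal P$ is the class of martingale measures, and the set of all overlaps is assumed to be relatively weakly compact. We interpret this condition in terms of superhedging and verify it for a class of models with unbounded drift uncertainty. We then prove a duality formula for utility functions on the real line whose conjugate satisfies the hypotheses of Section 2; we do not construct an optimal claim. Finally we extend Theorem 4.5 of [10], on extended martingale measures, in the same way.

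## 2 Robust $f$-Projections and the Overlap Condition

We work on a measurable space $(\Omega,\mathcal F)$ with no reference measure fixed in advance, and write $\mathcal M_1$ for its probability measures. The function $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ is convex, lower semicontinuous and not identically infinite, and $f'(\infty):=\lim_{x\to\infty}f(x)/x$. Let $\mathcal L$ be the set of pairs $(a,b)$ such that $az+b\le f(z)$ for all $z\ge0$, and put
$$f(x,y):=\sup_{(a,b)\in\mathcal L}(ax+by)\qquad(x,y\ge0).$$
This function is convex and positively homogeneous. It equals $yf(x/y)$ for $y>0$ and $xf'(\infty)$ for $y=0$, with the convention $0\cdot\infty=0$.

**Definition 2.1.** For sub-probability measures $P$ and $Q$ with densities $\phi$ and $\psi$ with respect to some $R\in\mathcal M_1$, let
$$f(P|Q):=\int f(\phi,\psi)\,dR+f'(\infty)(1-P[\Omega])+f(0)(1-Q[\Omega]).\tag{2}$$

On $\mathcal M_1\times\mathcal M_1$ this is the usual $f$-divergence. In general it is the divergence obtained by placing the two missing masses on two different cemetery points. It does not depend on $R$, it is jointly convex, and it is at least $a+b$ for every $(a,b)\in\mathcal L$.

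The weak topology is that of the Banach space of finite signed measures with the variation norm. For a bounded set of nonnegative measures the following are equivalent (see [6], Chapter VII):

- the set is relatively weakly compact;
- $\mu[A_n]\to0$ uniformly on the set, for every disjoint sequence $(A_n)$;
- the set is dominated, and its densities with respect to any dominating probability measure are uniformly integrable.

We also use Lemma A1.1 of Delbaen and Schachermayer [5]: any sequence $(\psi_n)$ of sub-probability densities has *forward convex combinations* $\psi_n'\in\operatorname{conv}(\psi_n,\psi_{n+1},\dots)$ which converge almost surely. The limit is again a sub-probability density. Applied twice, the lemma gives the same statement for pairs of densities. Its use for robust projections goes back to [22] and [10], Section 4.

Throughout, $\mathcal P$ and $\mathcal Q$ are nonempty convex subsets of $\mathcal M_1$ which are closed in variation.

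**Definition 2.2.** The *overlap* $P\wedge Q$ is the measure with density $\min(\phi,\psi)$. We say that $\mathcal P$ and $\mathcal Q$ have *compact overlap* if $\{P\wedge Q:P\in\mathcal P,\ Q\in\mathcal Q\}$ is relatively weakly compact. They have *$f$-compact overlap* if
$$\{P\wedge Q:\ P\in\mathcal P,\ Q\in\mathcal Q,\ f(P|Q)\le c\}$$
is relatively weakly compact for every $c\in\mathbb R$.

The first property implies the second, and it holds as soon as one of the two sets is weakly compact. It plays a role similar to Dieudonné's condition [7] that two convex sets have no common direction of recession.

**Assumption 2.3.** At least one of the following holds.

(A) $\mathcal Q$ is weakly compact.

(B) $f(0)=\infty$.

(C) $f$ is finite, and there is a constant $K$ such that $f(2x)\le K(|f(x)|+x+1)$ for all $x\ge0$.

For finite $f$ satisfying (1), Condition (C) is the doubling condition $\limsup_{x\to\infty}f(2x)/f(x)<\infty$. It holds for $x\log x$ and for $x^p$, $p>1$.

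**Theorem 2.4.** *Suppose that $f$ satisfies (1) and that Assumption 2.3 holds.*

*(i) If $\mathcal P$ and $\mathcal Q$ have $f$-compact overlap, then the sets $\{P\in\mathcal P:f(P|\mathcal Q)\le c\}$ are weakly compact, and a robust $f$-projection of $\mathcal Q$ on $\mathcal P$ exists.*

*(ii) In general, a robust $f$-projection exists if and only if there are $(P_n,Q_n)\in\mathcal P\times\mathcal Q$ such that $f(P_n|Q_n)\to f(\mathcal P|\mathcal Q)$ and $\{P_n\wedge Q_n\}$ is relatively weakly compact.*

*(iii) If $P_0$ is a robust $f$-projection, then $f(P_0|Q_0)=f(\mathcal P|\mathcal Q)$ for a sub-probability measure $Q_0$ whose density is an almost sure limit of densities of measures in $\mathcal Q$. In cases (A) and (B) one can take $Q_0\in\mathcal Q$.*

Case (A) contains Theorem 2.6 of [10]. In case (C) there may be no minimizing $Q_0$ in $\mathcal Q$, even for relative entropy and a singleton $\mathcal P$; see [16], Example 2.

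The proof has three steps. We first pass to almost sure limits, at the price of losing mass. We then show that the lost mass of the priors does not affect the value. Finally we transfer compactness from the overlaps to the measures in $\mathcal P$.

Let $\mathcal L_1\subseteq\mathcal L_2\subseteq\dots$ be nonempty compact subsets of $\mathcal L$ such that
$$f_k(x,y):=\max_{(a,b)\in\mathcal L_k}(ax+by)\ \uparrow\ f(x,y)\qquad(x,y\ge0).\tag{3}$$
For instance, one can intersect $\mathcal L$ with large squares. Define $f_k(P|Q)$ by (2), with $f_k(1,0)$ and $f_k(0,1)$ in place of $f'(\infty)$ and $f(0)$. Then $f_k(P|Q)\uparrow f(P|Q)$ by monotone convergence.

**Lemma 2.5.** *Let $P_n,Q_n\ll R$ be sub-probability measures whose densities $\phi_n,\psi_n$ converge $R$-almost surely to the densities $\phi,\psi$ of $P,Q$. If $\{P_n\wedge Q_n\}$ is relatively weakly compact, then*
$$f(P|Q)\le\liminf_n f_n(P_n|Q_n)\le\liminf_n f(P_n|Q_n).$$

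*Proof.* The function $r_k(x,y):=f_k(x,y)-f_k(1,0)x-f_k(0,1)y$ is Lipschitz and vanishes on both axes. Hence $|r_k(x,y)|\le c_k\min(x,y)$ for some constant $c_k$, and $(r_k(\phi_n,\psi_n))_n$ is uniformly integrable. Therefore
$$f_k(P_n|Q_n)=\int r_k(\phi_n,\psi_n)\,dR+f_k(1,0)+f_k(0,1)\ \longrightarrow\ f_k(P|Q).$$
Now use $f_k\le f_n\le f$ for $n\ge k$, and let $k\to\infty$. □

For the second step assume (C), and put $g(x,y):=f(x,y)-f(0)y$. By subadditivity, $f(x,y+z)\le f(x,y)+f(0)z$, so $g$ is nonincreasing in $y$. Moreover,
$$f(P|Q)=\int g(\phi,\psi)\,dR+f(0)+f'(\infty)(1-P[\Omega]),\tag{4}$$
where only the integral depends on $Q$. For $y>0$, Condition (C) gives $f(x,y/2)\le\frac K2(|f(x,y)|+x+y)$. Iterating this and using monotonicity, we obtain
$$f(P|Q)<\infty\quad\Longrightarrow\quad g(\phi,t\psi)\in L^1(R)\ \text{ for all }t\in(0,1].\tag{5}$$

**Lemma 2.6.** *Assume (C). Let $Q_n\in\mathcal Q$ have densities $\psi_n$ which converge $R$-almost surely to the density $\psi$ of a sub-probability measure $Q$. For every sub-probability measure $P\ll R$ and every $\epsilon>0$, some countable mixture $\tilde Q\in\mathcal Q$ of the measures $Q_n$ satisfies $f(P|\tilde Q)\le f(P|Q)+2\epsilon$.*

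*Proof.* We may assume $f(P|Q)<\infty$. By (5) and monotone convergence there is $t\in(0,1)$ with
$$\int g(\phi,t^2\psi)\,dR\le\int g(\phi,\psi)\,dR+\epsilon .$$
For $k\ge1$ put
$$w_k:=t(1-t)^{k-1},\qquad G_k:=g(\phi,tw_k\psi)-g(\phi,t^2\psi).$$
Then $\sum_kw_k=1$ and $G_1=0$, and each $G_k$ is nonnegative and integrable.

The indicators of the sets $B_n:=\{\psi_n<t\psi\}$ tend to zero almost surely. So we can choose $n_1<n_2<\dots$ such that
$$\int_{B_{n_k}}G_{k+1}\,dR\le\epsilon2^{-k}.$$
The mixture $\tilde Q:=\sum_kw_kQ_{n_k}$ belongs to $\mathcal Q$, because $\mathcal Q$ is closed and convex. Let $\tilde\psi$ be its density.

For almost every $\omega$ there is a first index $k$ with $\omega\notin B_{n_k}$. At such a point $\tilde\psi\ge tw_k\psi$, and so $g(\phi,\tilde\psi)\le g(\phi,t^2\psi)+G_k$. Either $k=1$, or $\omega\in B_{n_{k-1}}$. In both cases
$$g(\phi,\tilde\psi)\le g(\phi,t^2\psi)+\sum_{j\ge1}G_{j+1}1_{B_{n_j}}.$$
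Integrating and using (4) gives the claim. □

Note that $f(P|\mathcal Q)$ was not assumed to be finite. Its finiteness is part of the conclusion whenever $f(P|Q)<\infty$.

**Lemma 2.7.** *Let Assumption 2.3 hold. In the situation of Lemma 2.5, suppose that $Q_n\in\mathcal Q$ and that $c:=\liminf_nf_n(P_n|Q_n)<\infty$. Then*
$$f(P|\mathcal Q)\le f(P|Q)\le c,$$
*and $Q\in\mathcal Q$ in cases (A) and (B). If (1) holds and $P_n\in\mathcal P$, then $P\in\mathcal P$.*

*Proof.* Lemma 2.5 gives $f(P|Q)\le c$. In case (A) the densities $\psi_n$ are uniformly integrable, so $Q[\Omega]=1$. In case (B) the finiteness of (2) forces $Q[\Omega]=1$. In both cases $Q_n\to Q$ in variation by Scheffé's lemma, hence $Q\in\mathcal Q$. In case (C), Lemma 2.6 gives $f(P|\mathcal Q)\le f(P|Q)$. Finally, under (1) the finiteness of (2) forces $P[\Omega]=1$, and Scheffé's lemma applies to $(P_n)$. □

**Proposition 2.8.** *Under Assumption 2.3 the function $f(\cdot|\mathcal Q)$ is convex and weakly lower semicontinuous on $\mathcal M_1$. For each $P\in\mathcal M_1$ we have $f(P|\mathcal Q)=f(P|Q)$ for some $Q$ as in Theorem 2.4 (iii).*

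*Proof.* Convexity follows from the joint convexity of (2). It therefore suffices to show that the level sets are closed in variation.

Let $P_n\to P$ in variation with $f(P_n|\mathcal Q)\le c$, and choose $Q_n\in\mathcal Q$ with $f(P_n|Q_n)\le c+1/n$. Let $R$ dominate all these measures. Passing to a subsequence and then to forward convex combinations of the pairs, we may assume that $\phi_n\to\phi$ almost surely and in $L^1(R)$, and that $\psi_n\to\psi$ almost surely. The bound $c+1/n$ is preserved by convexity. The functions $\min(\phi_n,\psi_n)\le\phi_n$ are uniformly integrable, so Lemma 2.7 gives $f(P|\mathcal Q)\le f(P|Q)\le c$.

For the second assertion take $P_n=P$ and $c=f(P|\mathcal Q)$. If this value is infinite, any $Q\in\mathcal Q$ will do. □

**Lemma 2.9.** *Assume (1) and fix $(a,b)\in\mathcal L$. For every $\epsilon>0$ there is $L\ge1$ such that, for all $P,Q\in\mathcal M_1$ and $A\in\mathcal F$,*
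$$P[A]\le L\,(P\wedge Q)[A]+\epsilon\,\big(f(P|Q)-a-b\big).\tag{6}$$

*Proof.* Choose $L\ge1$ such that $f(z)-az-b\ge z/\epsilon$ for $z>L$. Distinguishing the cases $x\le Ly$ and $x>Ly$, we get
$$x\le L\min(x,y)+\epsilon\,(f(x,y)-ax-by)\qquad(x,y\ge0).$$
Both terms on the right are nonnegative. Insert the densities, and integrate the first term over $A$ and the second over $\Omega$. □

**Proof of Theorem 2.4.** (i) Let $\mathcal C$ be the level set at $c$. Each $P\in\mathcal C$ has a partner $Q\in\mathcal Q$ with $f(P|Q)\le c+1$. For a disjoint sequence $(A_n)$, Inequality (6) and the overlap condition give
$$\limsup_n\sup_{P\in\mathcal C}P[A_n]\le\epsilon(c+1-a-b)$$
for every $\epsilon>0$. Thus $\mathcal C$ is relatively weakly compact, and it is weakly closed by Proposition 2.8. If $f(\mathcal P|\mathcal Q)<\infty$, the level sets with $c>f(\mathcal P|\mathcal Q)$ have a common point, which is a robust projection. Otherwise every $P\in\mathcal P$ is one.

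(ii) Suppose such a sequence is given, and assume as we may that $f(\mathcal P|\mathcal Q)<\infty$. By (6) the sequence $(P_n)$ has a weak cluster point. It belongs to $\mathcal P$, and it is a minimizer by Proposition 2.8. Conversely, if $P_0$ is a robust projection, take $P_n=P_0$ and $Q_n\in\mathcal Q$ with $f(P_0|Q_n)\to f(P_0|\mathcal Q)$. Then $P_n\wedge Q_n\le P_0$.

(iii) This is contained in Proposition 2.8. □

## 3 Necessity of the Conditions

A particular pair of sets may have a robust projection by accident, for instance because the sets intersect. We now show that the overlap condition is exactly what is needed for existence to survive additional constraints. For a bounded measurable function $X$ put
$$\mathcal P_X:=\{P\in\mathcal P:E_P[X]=0\}.$$
If $\mathcal P$ is a class of martingale measures, passing to $\mathcal P_X$ amounts to quoting the price of one more bounded claim.

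**Theorem 3.1.** *Suppose that $f$ satisfies (1) and (C). The following are equivalent.*

*(i) $\mathcal P$ and $\mathcal Q$ have $f$-compact overlap.*

*(ii) For all nonempty closed convex sets $\mathcal P'\subseteq\mathcal P$ and $\mathcal Q'\subseteq\mathcal Q$ there is a robust $f$-projection of $\mathcal Q'$ on $\mathcal P'$.*

*If $\mathcal P$ is dominated, it is enough to require (ii) for sets of the form $\mathcal P'=\mathcal P_X$. If $f(\cdot|\mathcal Q)$ takes at least two finite values on $\mathcal P$, it is enough to require (ii) for $\mathcal Q'=\mathcal Q$. When both hypotheses hold, the two restrictions can be combined.*

James' theorem was used to derive compactness from attainment by Jouini, Schachermayer and Touzi [14] for risk measures, and this circle of ideas appears for robust divergences in [20]. We need the one-sided version of Cascales, Orihuela and Pérez [3], Theorem 2, in the following special case.

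> Let $\mathcal C\subseteq L^1(R)$ be bounded, closed and convex, but not weakly compact, and let $\phi^*\in L^1(R)\setminus\mathcal C$. Then there is $Y\in L^\infty(R)$ such that $\sup_{\phi\in\mathcal C}E_R[Y\phi]<E_R[Y\phi^*]$ and the supremum is not attained.

**Lemma 3.2.** *Assume (C), let $\mathcal P$ be dominated by $R$, and put $F:=f(\cdot|\mathcal Q)$. Suppose that $\mathcal C:=\{P\in\mathcal P:F(P)\le c\}$ is not weakly compact, and that $c<F(P^*)<\infty$ for some $P^*\in\mathcal P$. Then there is a bounded $X$ such that the infimum of $F$ over $\mathcal P_X$ equals $c$ and is not attained.*

*Proof.* By Proposition 2.8 the set $\mathcal C$ is closed and convex. Apply the theorem just quoted to $\mathcal C$ and $P^*$, and put $X:=Y-\sup_{P\in\mathcal C}E_P[Y]$. Then
$$E_P[X]<0\ \text{ on }\mathcal C,\qquad\sup_{P\in\mathcal C}E_P[X]=0,\qquad E_{P^*}[X]>0.$$
In particular $F>c$ on $\mathcal P_X$. Take $P_n\in\mathcal C$ with $E_{P_n}[X]\to0$. There are $t_n\to0$ in $(0,1)$ such that $(1-t_n)P_n+t_nP^*\in\mathcal P_X$. At these measures $F$ is at most $(1-t_n)c+t_nF(P^*)$, which tends to $c$. □

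**Proof of Theorem 3.1.** Condition (i) is inherited by subsets, so it implies (ii) by Theorem 2.4.

Suppose that (i) fails. Then there are $c\in\mathbb R$, $\delta>0$, disjoint events $A_n$ and pairs $(P_n,Q_n)\in\mathcal P\times\mathcal Q$ with
$$f(P_n|Q_n)\le c,\qquad P_n[A_n]\ge\delta.$$
We construct a closed convex set $\mathcal Q'\subseteq\mathcal Q$, a number $c'$, and measures $P^*,P_n'\in\mathcal P$, for $n$ in an infinite set $N$, such that
$$f(P_n'|\mathcal Q')\le c'<f(P^*|\mathcal Q')<\infty,\qquad\inf_{n\in N}P_n'[A_n]>0.\tag{7}$$

Suppose first that $f(P^\circ|\mathcal Q)<f(P^*|\mathcal Q)<\infty$ for some $P^\circ,P^*\in\mathcal P$. Take $\mathcal Q'=\mathcal Q$, any $c'$ strictly between these two values, and $P_n':=(1-t)P^\circ+tP_n$. Then (7) holds for small $t>0$.

In general, choose $\epsilon>0$ with $\epsilon(c+1-a-b)\le\delta/2$, and take $L$ from Lemma 2.9. Choose an integer $M\ge2$ such that $\eta:=1/M$ satisfies $2L\eta<\delta/2$. Each $Q_n$ gives mass at most $\eta$ to one of the events $A_1,\dots,A_M$. Hence there are $m\le M$ and an infinite set $N$ with $Q_n[A_m]\le\eta$ for all $n\in N$. Put
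$$P_n':=(1-\eta)P_n+\eta P_m,\qquad Q_n':=(1-\eta)Q_n+\eta Q_m\qquad(n\in N),$$
and let $\mathcal Q'$ be the closed convex hull of the measures $Q_n'$. Then $f(P_n'|\mathcal Q')\le c$ and $P_n'[A_n]\ge\delta/2$.

Every $Q\in\mathcal Q'$ satisfies $Q[A_m]\le2\eta$. If $f(P_m|Q)\le c+1$ for such a $Q$, then (6) would give $\delta\le2L\eta+\delta/2<\delta$. Thus $f(P_m|\mathcal Q')\ge c+1$. On the other hand $Q_n'\ge\eta Q_m$, so $f(P_m|Q_n')<\infty$ by (4), (5) and the monotonicity of $g$. This proves (7) with $c'=c$ and $P^*=P_m$.

If $\mathcal P$ is dominated, (7) shows that Lemma 3.2 applies to $\mathcal P$ and $\mathcal Q'$, and so (ii) fails for some $\mathcal P_X$. Otherwise choose $R$ dominating $P^*$ and all the $P_n'$, and apply the lemma to the closed convex set $\{P\in\mathcal P:P\ll R\}$. □

We can now describe the sets of priors which admit a projection in every market. Write $\mathcal M_1(R):=\{P\in\mathcal M_1:P\ll R\}$. The sets in part (ii) below are the classes of martingale measures of one-period markets with a single bounded price increment $X$.

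**Corollary 3.3.** *Let $f$ be strictly convex and satisfy (1) and (C), and let $\mathcal Q\subseteq\mathcal M_1(R)$. The following are equivalent.*

*(i) $\mathcal Q$ has a robust $f$-projection on every nonempty closed convex subset of $\mathcal M_1(R)$.*

*(ii) $\mathcal Q$ has a robust $f$-projection on every nonempty set $\{P\in\mathcal M_1(R):E_P[X]=0\}$ with $X\in L^\infty(R)$.*

*(iii) $\mathcal Q$ is weakly compact, or $\mathcal Q=\{Q\in\mathcal M_1(R):Q[B]=1\}$ for some event $B$.*

*Proof.* If $\mathcal Q$ is weakly compact, (i) follows from Theorem 2.4. If $\mathcal Q$ has the second form in (iii), then on $\mathcal M_1(R)$ the function $f(\cdot|\mathcal Q)$ equals $f(1)$ on $\mathcal Q$ and $\infty$ elsewhere, so (i) holds again. Clearly (i) implies (ii).

Assume (ii), and suppose that $\mathcal Q$ is not weakly compact. Since $Q\wedge Q=Q$ and $f(Q|Q)=f(1)$, the overlap of $\mathcal M_1(R)$ and $\mathcal Q$ is not $f$-compact. By Theorem 3.1, the only finite value of $f(\cdot|\mathcal Q)$ on $\mathcal M_1(R)$ is therefore $f(1)$.

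Choose $(a,b)\in\mathcal L$ with $a+b=f(1)$. By strict convexity, for each $\epsilon>0$ there is $K_\epsilon>0$ such that $|x-y|\le\epsilon y+K_\epsilon(f(x,y)-ax-by)$ for all $x,y\ge0$. Hence
$$\|P-Q\|\le\epsilon+K_\epsilon\,(f(P|Q)-f(1)).$$
It follows that every $P\in\mathcal M_1(R)$ with $f(P|\mathcal Q)<\infty$ belongs to the closed set $\mathcal Q$.

By the Halmos–Savage theorem, some countable mixture $Q^*\in\mathcal Q$ dominates all of $\mathcal Q$. Every probability measure with a bounded density with respect to $Q^*$ has finite divergence from $Q^*$, and so lies in $\mathcal Q$. Taking closures gives (iii) with $B=\{dQ^*/dR>0\}$. □

We close this section by showing that the doubling condition is needed as well. The choice of the points $x_k$ below adapts a standard construction from the theory of Orlicz spaces.

**Proposition 3.4.** *Let $f$ be finite and satisfy (1), but not (C). Then on $\Omega=\mathbb Z$ there are a line segment $\mathcal P$ and a closed convex set $\mathcal Q$ such that $f(\mathcal P|\mathcal Q)<\infty$ and no robust $f$-projection exists.*

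*Proof.* Subtracting a constant, we may assume $f(0)=0$. Let $f'$ be the right derivative. We claim that
$$\limsup_{x\to\infty}\frac{f(tx)}{xf'(x)}=\infty\qquad\text{for every }t>1.$$
Indeed, $(\sqrt t-1)xf'(x)\le f(\sqrt t\,x)$ for large $x$. A finite upper limit would thus make $f(\sqrt t\,y)/f(y)$ bounded for large $y$, and iteration would give (C).

For $k\ge1$ choose $x_k\ge2$ with $f'(x_k)\ge1$ and $f((1+1/k)x_k)\ge2^kx_kf'(x_k)$. Put
$$\mu_k:=\frac{2^{-k-1}}{x_kf'(x_k)},\qquad\sigma:=\sum_{k\ge1}\mu_kx_k\in(0,\tfrac12].$$
Choose $x_0\ge2$ with $\sigma f'(x_0)>\frac12$, and put $\mu_0:=(1-\sigma)/x_0$. Then $\mu:=\sum_{k\ge0}\mu_k\delta_k$ has total mass $m\le\frac12$, and $P^0:=\sum_{k\ge0}\mu_kx_k\delta_k$ is a probability measure.

Let $\mathcal P$ consist of the measures $P^s:=(1-s)P^0+s\delta_0$, $0\le s\le1$. With $t_n:=1-2^{-n}$, let $\mathcal Q$ consist of all countable mixtures of
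$$Q_n:=t_n\mu+(1-t_nm)\delta_{-n}\qquad(n\ge1).$$
Since $1-t_nm\ge\frac12$, convergence of mixtures in variation implies convergence of their weights in $\ell^1$. So $\mathcal Q$ is closed.

Each $Q\in\mathcal Q$ coincides on $\{0,1,\dots\}$ with $t\mu$ for some $t\in[\frac12,1)$, and then
$$f(P^s|Q)=J(s,t):=\sum_{k\ge0}f\big(P^s[\{k\}],t\mu_k\big).$$
The function $J$ is nonincreasing in $t\in(0,1]$, because $f(0)=0$. The value $J_0:=J(0,1)=\sum_k\mu_kf(x_k)$ is finite, since $f$ is bounded below and $f(x)\le xf'(x)$.

For $t<1$ we have $\mu_kf(x_k/t)\ge\frac12$ for all large $k$. Hence $J(0,t)=\infty$, and so $f(P^0|\mathcal Q)=\infty$. For $s>0$, the tangent inequalities at the points $x_k$ give
$$f(P^s|\mathcal Q)\ge J(s,1)\ge J_0+s\big(\sigma f'(x_0)-\tfrac12\big)>J_0 .$$
Finally,
$$J(2^{-n},t_n)=t_n\sum_{k\ge1}\mu_kf(x_k)+f\big(t_n\mu_0x_0+2^{-n},\,t_n\mu_0\big)\longrightarrow J_0 .$$
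Thus $f(\mathcal P|\mathcal Q)=J_0$, and this value is not attained. □

A segment has compact overlap with every set. So among functions which satisfy (1) and are finite on $(0,\infty)$, the existence assertion of Theorem 2.4 (i) holds for all closed convex $\mathcal P$ and $\mathcal Q$ if and only if (B) or (C) holds.

## 4 Robust Utility and Martingale Measures

We now fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},R)$ with a right-continuous filtration, $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. Discounted prices are given by a positive, locally bounded semimartingale $S$. Let $\mathcal P$ be the class of all $P\ll R$ under which $S$ is a local martingale, and assume that it contains a measure equivalent to $R$. This class is convex and closed in variation; see [10], Remark 3.3. The priors form a closed convex set $\mathcal Q\subseteq\mathcal M_1(R)$. We write
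$$\pi(H):=\sup_{P\in\mathcal P}E_P[H]$$
for the superhedging price of a claim $H$ which is bounded from below.

We use Fan's minimax theorem [9] in the following form. If a real function on a product of two convex sets is concave and upper semicontinuous in the first variable and convex in the second, and if the first set is compact, then supremum and infimum can be interchanged. Our compact sets are order intervals in $L^\infty(R)$, with the weak topology of $L^2(R)$. On such a set, a concave function which is continuous under convergence in probability is upper semicontinuous.

Weak compactness of $\mathcal Q$ means that events of small reference probability are unlikely under all priors. Compact overlap asks for less: such an event must split into a part which is cheap to insure and a part which is unlikely under all priors. The argument is the one used by Kraft and Le Cam for testing composite hypotheses [15].

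**Proposition 4.1.** *$\mathcal P$ and $\mathcal Q$ have compact overlap if and only if for every $\epsilon>0$ there is $\delta>0$ with the following property. For each event $A$ with $R[A]<\delta$ there is a claim $0\le\chi\le1_A$ such that*
$$\pi(\chi)+\sup_{Q\in\mathcal Q}E_Q[1_A-\chi]\le\epsilon .$$

*Proof.* We have $(P\wedge Q)[A]=\min_{0\le\chi\le1_A}\big(E_P[\chi]+E_Q[1_A-\chi]\big)$. The minimax theorem gives
$$\sup_{P\in\mathcal P,\,Q\in\mathcal Q}(P\wedge Q)[A]=\min_{0\le\chi\le1_A}\Big(\pi(\chi)+\sup_{Q\in\mathcal Q}E_Q[1_A-\chi]\Big).$$
So the stated condition says that the densities of the overlaps are uniformly integrable. □

**Example 4.2.** Let the filtration be generated by a $d$-dimensional Brownian motion $W$ under $R$, and let $dS^i_t=S^i_t(\sigma_tdW_t)^i$ for a bounded predictable matrix $\sigma$. The equivalent martingale measures have densities $\phi=\mathcal E(\int\theta\,dW)_T$ with $\theta_t\in\ker\sigma_t$, and they are dense in $\mathcal P$.

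Let $\Gamma_t(\omega)\subseteq\mathbb R^d$ be convex sets, possibly unbounded. Consider the probability measures equivalent to $R$ with densities $\psi=\mathcal E(\int\eta\,dW)_T$, where $\eta_t\in\Gamma_t$ almost everywhere. Assume that there is at least one. They form a convex set, since the drift of a mixture is a pointwise convex combination of the drifts. Let $\mathcal Q$ be the closure of this set. Suppose that for some constant $\kappa\geq0$,
$$|z|\le\kappa\big(1+\operatorname{dist}(z,\ker\sigma_t)\big)\qquad\text{for all }z\in\Gamma_t.\tag{8}$$
We claim that $\mathcal P$ and $\mathcal Q$ have compact overlap.

For $r>1$, the usual computation of Hellinger integrals gives
$$\min(\phi,\psi)^r\le(\phi\psi)^{r/2}=\mathcal E\Big(\frac r2\int(\theta+\eta)\,dW\Big)_T\exp\Big(\frac r8\int_0^T\big[(r-1)|\theta+\eta|^2-|\theta-\eta|^2\big]dt\Big).$$
By (8), $|\theta+\eta|\le2|\eta|+|\theta-\eta|\le(2\kappa+1)(1+|\theta-\eta|)$. For $r:=1+\frac12(2\kappa+1)^{-2}$ the square bracket is therefore at most $1$, and
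$$E_R[\min(\phi,\psi)^r]\le e^T.$$
By Fatou's lemma this bound extends to all of $\mathcal P\times\mathcal Q$, which proves the claim.

For a concrete case take $d=2$ and one asset with stochastic volatility, $\sigma_t=(s_t,0)$ with $s_t>0$. Let
$$\Gamma_t=\{z:\ z^1\ge\ell_t,\ |z^2|\le1+z^1\},$$
where $\ell\ge0$ is bounded and predictable. Thus the market price of risk is known only from below, and (8) holds with $\kappa=2$. The constant drifts $(0,n)$ and $(n,0)$ show that neither $\mathcal P$ nor $\mathcal Q$ is weakly compact. The drift $(\ell_t,0)$ shows that the relative entropy between the two sets is finite. By Theorem 2.4, a martingale measure of minimal robust relative entropy exists.

Let $u:\mathbb R\to\mathbb R$ be concave and strictly increasing, and put
$$U(H):=\inf_{Q\in\mathcal Q}E_Q[u(H)],\qquad v_\lambda(x):=\sup_{z\in\mathbb R}\big(u(z)-\lambda xz\big)\quad(\lambda>0).$$
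Each $v_\lambda$ satisfies (1), and $v_\lambda(0)=u(\infty)$. If Assumption 2.3 holds for $v_1$, it holds for every $v_\lambda$. Under the Inada and asymptotic elasticity conditions of [10], Section 3, it holds for every $\mathcal Q$: we are in case (B) if $u(\infty)=\infty$, and in case (C) otherwise.

**Theorem 4.3.** *Suppose that $\mathcal P$ and $\mathcal Q$ have compact overlap, that Assumption 2.3 holds for $v_1$, and that $v_1(\mathcal P|\mathcal Q)<\infty$. Then for every $x_0\in\mathbb R$,*
$$\sup\{U(H):H\in L^\infty(R),\ \pi(H)\le x_0\}=\min_{\lambda>0}\ \min_{P\in\mathcal P}\ \big(v_\lambda(P|\mathcal Q)+\lambda x_0\big).$$

*Proof.* Fix $\lambda>0$ and put $f:=v_\lambda$. The sets $\mathcal L_k:=\{(-\lambda z,u(z)):|z|\le k\}$ satisfy (3). Pointwise maximization gives
$$f_k(P|Q)=\sup_{\|H\|_\infty\le k}\big(E_Q[u(H)]-\lambda E_P[H]\big)$$
for $P\in\mathcal P$ and $Q\in\mathcal Q$. By the minimax theorem,
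$$\sup_{\|H\|_\infty\le k}\big(U(H)-\lambda\pi(H)\big)=f_k(\mathcal P|\mathcal Q).$$
These numbers increase to some $c\le f(\mathcal P|\mathcal Q)$.

If $c<\infty$, choose $(P_k,Q_k)\in\mathcal P\times\mathcal Q$ with $f_k(P_k|Q_k)\le c+1/k$. Since $f_k\le f_j$ for $j\ge k$, forward convex combinations satisfy the same bound. We may thus assume that the densities converge almost surely. Lemma 2.7 then yields $P\in\mathcal P$ with $f(P|\mathcal Q)\le c$. Whether or not $c$ is finite, we conclude that
$$\sup_{H\in L^\infty(R)}\big(U(H)-\lambda\pi(H)\big)=\min_{P\in\mathcal P}v_\lambda(P|\mathcal Q).\tag{9}$$

Let $w$ be the supremum in the statement. By (9) we have $u(x_0)\le w\le v_1(\mathcal P|\mathcal Q)+x_0$, so $w$ is finite. The constant claim $x_0-1$ satisfies the constraint strictly. The Lagrange multiplier theorem for a concave program with one convex constraint therefore gives
$$w=\min_{\lambda\ge0}\Big(\sup_{H\in L^\infty(R)}\big(U(H)-\lambda\pi(H)\big)+\lambda x_0\Big).$$

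It remains to exclude $\lambda=0$, which would mean $w=u(\infty)<\infty$. Take $(P,Q)\in\mathcal P\times\mathcal Q$ with $v_1(P|Q)<\infty$, so that $P\ll Q$. There would be bounded claims $H_n$ with $E_P[H_n]\le x_0$ and $E_Q[u(H_n)]\to u(\infty)$. Then $H_n\to\infty$ in probability under $Q$, hence under $P$, and so $E_P[H_n^+]\to\infty$. On the other hand,
$$E_P[H_n^-]\le v_1(P|Q)-E_Q[u(-H_n^-)]\le v_1(P|Q)-E_Q[u(H_n)]+u(\infty)-u(0)$$
stays bounded. This contradicts $E_P[H_n]\le x_0$. □

## 5 Projections on Extended Martingale Measures

Utility functions on the half-line lead to finite convex functions $f$ on $(0,\infty)$ with
$$\lim_{x\to\infty}\frac{f(x)}x=0,\tag{10}$$
extended by $f(0):=f(0+)$. In this case a projection within $\mathcal P$ may fail to exist even for a single prior. Föllmer and Gundel therefore introduced the class $\bar{\mathcal P}$ of extended martingale measures on the predictable $\sigma$-field of $\Omega\times(0,\infty]$, which represent the supermartingale deflators of Kramkov and Schachermayer.

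We keep the market of Section 4, and assume that the filtration is the right-continuous modification of a standard system, as in [10], Assumption 4.2. Each $\bar P\in\bar{\mathcal P}$ defines a sub-probability measure $P^T\ll R$ by $P^T[A]:=\bar P[A\times(T,\infty]]$. Under (10), the divergence of $\bar P$ from $Q\times\delta_\infty$ is $f(P^T|Q)$ in the sense of (2). We need two facts about the convex set $\mathcal P^T$ of these measures, which are Lemmas 4.4 and 4.7 of [10].

(E1) Every sequence in $\mathcal P^T$ has forward convex combinations whose densities converge almost surely to the density of an element of $\mathcal P^T$.

(E2) $\int H\,dP^T\le\pi(H)$ for all $P^T\in\mathcal P^T$ and all claims $H\ge0$.

For weakly compact $\mathcal Q$ and strictly convex $f$, the existence of a minimizing pair is Theorem 4.5 of [10].

**Theorem 5.1.** *Let $f$ be finite and convex on $(0,\infty)$ and satisfy (10). Suppose that the class $\mathcal P$ of martingale measures and the closed convex set $\mathcal Q$ have compact overlap. Then $\bar P\mapsto f(P^T|\mathcal Q)$ attains its minimum on $\bar{\mathcal P}$. If $f(0)=\infty$ or $\mathcal Q$ is weakly compact, the minimum is attained by a pair in $\bar{\mathcal P}\times\mathcal Q$.*

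*Proof.* By (10) the function $f$ is nonincreasing. So either (B) or (C) holds.

For $0\le\chi\le1_A$, property (E2) gives
$$(P^T\wedge Q)[A]\le\pi(\chi)+E_Q[1_A-\chi].$$
By Proposition 4.1, the overlaps $P^T\wedge Q$ with $P^T\in\mathcal P^T$ and $Q\in\mathcal Q$ therefore form a relatively weakly compact set.

Let $c$ be the infimum, which we may assume to be finite. Choose $(P_n^T,Q_n)\in\mathcal P^T\times\mathcal Q$ with $f(P_n^T|Q_n)\le c+1/n$. Apply (E1) to the first components, and then take forward convex combinations once more for the second components, each time using the same weights for both. We may thus assume that the densities converge almost surely to those of some $P_0^T\in\mathcal P^T$ and of some sub-probability measure $Q_0$. Lemma 2.7 gives
$$f(P_0^T|\mathcal Q)\le f(P_0^T|Q_0)\le c,$$
with $Q_0\in\mathcal Q$ in cases (A) and (B). □

In particular, for logarithmic utility and for power utility with positive exponent, a minimizing pair exists in every model of Example 4.2 whose filtration satisfies the assumption of this section.
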